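\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\PoS}{\texttt{PoS}}
\newcommand{\PoA}{\texttt{PoA}}
\newcommand{\FI}{\texttt{FI}}
\newcommand{\Pub}{\texttt{Pub}}
\newcommand{\Pri}{\texttt{Pri}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbf{E}}

\title{The Worst-Case Power of Public Signaling in\\ Single-Commodity Non-Atomic Routing\\ Is the Width of the Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nachbar and Xu defined the \emph{power of signaling} (\PoS) as the factor by which one class of signaling schemes improves on a weaker class, and proved that the price of anarchy is a tight bound on it. In non-atomic routing with arbitrary latency functions, the price of anarchy is unbounded even on two parallel links. We ask how much power the sender has \emph{on a given network}, when demand is known and the latency functions are random, continuous and non-decreasing.

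For every single-commodity network, we prove that the worst-case \PoS{} of public signaling over full information is exactly the size $w$ of the largest minimal $s$--$t$ cut. Suppose instead that the sender may signal privately, but every message must reach at least a fraction $\mu\le 1/2$ of the players. For $w\ge2$ the worst case is then exactly $w/\mu$, both over full information and over optimal public signaling. Among symmetric non-atomic congestion games, the \emph{ideal} set systems are precisely those for which the formula for public signaling holds and continues to hold when resources are made free. Finally, the power of public signaling is bounded whenever the strategy sets and demands are fixed, and its maximum over symmetric games with $m$ resources is $m^{(1/2+o(1))m}$.
\end{abstract}

\section{Introduction}
Telling drivers everything about road conditions is not always good for them. News of an accident on one road can push so much traffic onto the others that all roads become equally slow. An informed \emph{sender}, such as a navigation service, may therefore lower travel times by withholding information. This observation has led to a large literature on signaling in congestion games, e.g., \cite{VFH,BCKS,ML,GHKK}.

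Nachbar and Xu \cite{NX} proposed to measure the sender's advantage by the \emph{power of signaling} (\PoS). They compare full information (\FI), public signaling (\Pub), private signaling and ex-ante private signaling. They prove that the ratio between any two of these is at most the price of anarchy (\PoA), and they give three families of non-atomic routing games showing that this is tight. In each family the graph is fixed and the \PoS{} tends to infinity as the latency functions become steeper. The families differ in one respect, however. The two for private signaling have a single commodity on parallel links. The one for public signaling has a second commodity, whose demand tends to zero. This paper starts from that difference. \emph{If the network and the demand are fixed, how much can public signaling achieve, and which property of the network determines the answer?}

\vspace{3mm}
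\noindent{\bf \PoS{} on a Fixed Network.} We fix the network and the demand, and take the worst case over all finitely supported priors on continuous non-decreasing latency functions. The relevant parameter turns out to be the \emph{width} $w$ of the network, the largest size of an inclusion-minimal $s$--$t$ cut. Deligkas and Meir \cite{DM} study it under the name \emph{parallel width}. A network of $w$ parallel links has width $w$, and so does a chain of any number of such networks. Braess's network has width $3$. To follow the passage from public to private signaling, we also consider the class $\Pri_\mu$ of private schemes in which each message that is sent reaches at least a fraction $\mu$ of the players.

\vspace{3mm}
\noindent{\bf Characterizations by Width.} Our main result, Theorem~\ref{thm:main}, determines the worst case on every single-commodity network:
\[
\sup\PoS(\Pub:\FI)=w,\qquad \sup\PoS(\Pri_\mu:\FI)=\sup\PoS(\Pri_\mu:\Pub)=\frac{w}{\mu},
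\]
where the second formula requires $w\ge2$ and $0<\mu\le1/2$. In particular, full information is a $w$-approximation to optimal public signaling, however steep the latency functions and however many the states. For polynomial latencies of degree at most $d$ with non-negative coefficients, the worst case of $\PoS(\Pub:\FI)$ on each network is the smaller of the width and the worst-case \PoA, up to a factor that tends to $1$ as $d\to\infty$ (Theorem~\ref{thm:class}).

We then consider general non-atomic congestion games with $m$ resources. For fixed strategy sets and demands, the worst-case power of public signaling is within a factor $m$ of the worst-case severity of Braess's paradox, and it is finite (Theorem~\ref{thm:general}). So the vanishing commodity in \cite{NX} cannot be avoided. The finite value can be as large as $m^{(1/2+o(1))m}$ in symmetric games, and this exponent is sharp. The width formula, required also after resources are made free, characterizes ideal set systems (Theorem~\ref{thm:ideal}). Appendix~\ref{app:states} shows that with $k\ge2$ states, the worst case over single-commodity multigraphs on $n$ vertices is exactly $k\lfloor n/2\rfloor$.

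To our knowledge, the \PoA{} was the only general multiplicative bound on $\PoS(\Pub:\FI)$ before this work. For routing it is due to Bhaskar et al.~\cite{BCKS}; see \cite{ML} for affine latencies. The closest topological result is that of Griesbach et al.~\cite{GHKK}. For affine latencies in which only the offsets are random, they show that full information is always optimal exactly on series-parallel networks. They also show by examples that optimality fails on two links for random slopes or quadratic latencies. Theorem~\ref{thm:main} determines how badly it can fail on each network. Vasserman et al.~\cite{VFH} obtain a bound equal to the number of parallel links for a different quantity, the ratio between mediated routing and the social optimum in their model of uncertainty. Schemes that send a common message to each of several groups were modeled by Zhang \cite{Zhang}. Our Lemma~\ref{lem:support} adapts a cut argument from the study of Braess's paradox \cite{R06,LRTW}. Other borrowed tools are credited where they are used.

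\section{Preliminaries}
\subsection{Non-Atomic Congestion Games}
A \emph{structure} $M$ consists of a set $E$ of $m$ resources and finitely many populations. Population $i$ has mass $\rho_i>0$, where $\sum_i\rho_i=1$, and a non-empty family $\cS_i$ of non-empty subsets of $E$, called \emph{strategies}. A structure with one population is \emph{symmetric}, and we identify it with its family $\cS$. A \emph{network} is the symmetric structure whose strategies are the simple $s$--$t$ paths of a directed multigraph. Thus our networks always have a single commodity.

For $a\in\R^E$ and $S\subseteq E$, write $a(S)=\sum_{e\in S}a_e$, and let $\one_S$ be the indicator vector of $S$. A \emph{flow} distributes each population over its strategies and puts a load $f_e$ on each resource. Each resource has a continuous non-decreasing latency function $c_e:\R_+\to\R_+$, and $c(f)$ denotes the vector $(c_e(f_e))_{e\in E}$. A flow is an \emph{equilibrium} if each population uses only its shortest strategies under the lengths $c(f)$. Equilibria exist, and they all have the same social cost $C(c)=c(f)\cdot f$ \cite{BMW}. In a symmetric structure, $C(c)$ is the length of a shortest strategy at equilibrium.

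A \emph{cut} of a symmetric structure $\cS$ is a set of resources that meets every strategy. The \emph{width} $w(\cS)$ is the largest size of an inclusion-minimal cut. The family $\cS$ is \emph{ideal} if the polyhedron
\[
Q(\cS)=\{a\in\R^E_+ : a(S)\ge1\text{ for all }S\in\cS\}
\]
has only integral vertices. Its vertices are then the indicator vectors of the minimal cuts. Networks are ideal, as are undirected $s$--$t$ paths, rooted arborescences and $T$-joins \cite{Cor}.

A \emph{Bayesian game} on $M$ has a finite set $\Theta$ of states, a commonly known prior $\lambda$, and latency functions $c^\theta=(c^\theta_e)_{e\in E}$ for each state. The structure does not depend on the state.

\subsection{Signaling Schemes and Their Equilibria}
The sender commits to a scheme with finitely many signals and then observes $\theta$. We write $C(\varphi)$ for the expected equilibrium social cost under scheme $\varphi$.

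\vspace{3mm}
\noindent{\bf Public Signaling.} All players receive the same signal. If it induces the posterior $p$, they play an equilibrium for the latencies $\sum_\theta p_\theta c^\theta$. Thus $C(\varphi)$ is the expectation of $C(\sum_\theta p_\theta c^\theta)$ over a random posterior with mean $\lambda$. Full information has cost $C(\FI)=\sum_\theta\lambda_\theta C(c^\theta)$.

\vspace{3mm}
\noindent{\bf Private Signaling with Large Audiences.} Let the structure be symmetric. Given $\theta$, the sender draws a probability vector $q=(q_\sigma)$ over the signals from a finitely supported distribution. She then splits the players uniformly at random so that a fraction $q_\sigma$ receives $\sigma$. Players see only their own signals. The scheme belongs to $\Pri_\mu$, for $0<\mu\le1$, if each $q_\sigma$ is always either $0$ or at least $\mu$. We have $\FI\subseteq\Pub\subseteq\Pri_\mu$, and $\Pri_\mu=\Pub$ for $\mu>1/2$.

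The recipients of $\sigma$ divide themselves among the strategies according to a unit flow $z^\sigma$, so the realized flow is $f=\sum_\sigma q_\sigma z^\sigma$. Put
\[
\ell^\sigma_e=\Ex\big[q_\sigma\,c^\theta_e(f_e)\big],
\]
where the expectation is over $(\theta,q)$. By Bayes' rule, the cost that a recipient of $\sigma$ expects from $S$ is proportional to $\ell^\sigma(S)$. Hence $z=(z^\sigma)$ is an equilibrium if each $z^\sigma$ uses only $\ell^\sigma$-shortest strategies, and in that case
\begin{equation}\label{eq:cost}
C(\varphi)=\sum_\sigma\ \min_{S\in\cS}\ell^\sigma(S).
\end{equation}
The equilibrium conditions are the optimality conditions for minimizing the convex function $\Ex\sum_e\int_0^{f_e}c^\theta_e(x)\,dx$ over $z$, so an equilibrium exists. Along the segment between two minimizers, each of the convex summands must be affine. The two minimizers therefore have the same realized latencies and the same vectors $\ell^\sigma$. By \eqref{eq:cost}, all equilibria have the same cost, so to evaluate a scheme it suffices to exhibit one of them.

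\section{The Power of Signaling on a Fixed Structure}
Following \cite{NX}, for a Bayesian game and two classes of schemes $\Phi^a\subseteq\Phi^b$, let
\[
\PoS(\Phi^b:\Phi^a)=\frac{\inf_{\varphi\in\Phi^a}C(\varphi)}{\inf_{\varphi\in\Phi^b}C(\varphi)}.
\]
Here and below, $0/0$ is read as $1$.

\begin{definition}[Public power]
The \emph{public power} $P(M)$ of a structure $M$ is the supremum of $\PoS(\Pub:\FI)$ over all Bayesian games on $M$. We write $P_k(M)$ when the games have at most $k$ states, and $P(M,\cL)$ when all the functions $c^\theta_e$ belong to a class $\cL$.
\end{definition}

The bound of \cite{NX} says that each \PoS{} ratio of a Bayesian game is at most the largest \PoA{} of its realized games. It gives no finite bound on $P(M)$ even for two parallel links.

\section{\PoS{} in Routing Networks}\label{sec:networks}
Our proof uses only one property of paths, so we state the main result for all ideal families.

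\begin{thm}\label{thm:main}
Let $\cS$ be a single-commodity network, or more generally an ideal family, and let $w=w(\cS)$. For every Bayesian game on $\cS$ and every $\mu\in(0,1]$,
\begin{equation}\label{eq:main}
\PoS(\Pub:\FI)\le w,\qquad \PoS(\Pri_\mu:\Pub)\le\PoS(\Pri_\mu:\FI)\le\frac w\mu .
\end{equation}
These bounds are tight on every such $\cS$, in the following sense. Some game with $w$ states has $\PoS(\Pub:\FI)=w$, so $P(\cS)=w$. If $w\ge2$ and $\mu\le1/2$, both of the other ratios have supremum $w/\mu$. Tightness holds even when the latency functions are convex and the state only adds constants to them.
\end{thm}

We prove the upper bounds in Section~\ref{sec:upper} and tightness in Sections~\ref{sec:tight1} and~\ref{sec:tight2}. The property we need is the classical duality between shortest paths and packings of cuts.

\begin{fact}\label{fact:pack}
Let $\cS$ be ideal, let $\ell\in\R^E_+$, and let $L=\min_{S\in\cS}\ell(S)$. There are weights $y_B\ge0$ on the minimal cuts $B$ such that $\sum_By_B=L$ and $\sum_By_B\one_B\le\ell$.
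\end{fact}

Indeed, if $L>0$ then $\ell/L$ lies in $Q(\cS)$, so it dominates a convex combination of vertices. In a network the packing can be seen directly. For each $\tau\in[0,L)$, choose a minimal cut among the edges leaving $\{v:\mathrm{dist}_\ell(s,v)\le\tau\}$. An edge $e$ can be chosen only for $\tau$ in an interval of length at most $\ell_e$.

\subsection{A Common Proof of the Upper Bounds}\label{sec:upper}
We compare both sides with an auxiliary quantity, the \emph{unweighted} sum of the latencies of the resources in use. For any flow, this sum is at least the full-information cost. For players who share a signal, its expectation is at most $w$ times their expected cost.

\begin{lemma}\label{lem:support}
Let $\cS$ be ideal. For all latency functions $c$ and every flow $f$,
\[
C(c)\le\sum_{e:\,f_e>0}c_e(f_e).
\]
\end{lemma}
\begin{proof}
Let $g$ be an equilibrium for $c$, and apply Fact~\ref{fact:pack} with $\ell=c(g)$ and $L=C(c)$. Every flow puts total load at least $1$ on every cut, so
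\[
L=\ell\cdot g\ge\sum_By_B\,g(B)\ge\sum_By_B=L.
\]
Hence $g(B)=1\le f(B)$ whenever $y_B>0$. Each such cut meets the set $U=\{e:f_e>0,\ f_e\ge g_e\}$. Otherwise $f_e<g_e$ would hold on the non-empty set $\{e\in B:f_e>0\}$, giving $f(B)<g(B)$. Since latencies are non-decreasing,
\[
\sum_{e:\,f_e>0}c_e(f_e)\ge\ell(U)\ge\sum_By_B\,|B\cap U|\ge L.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:width}
Let $\cS$ be ideal with width $w$, let $\ell\in\R_+^E$, and let $H$ be a union of $\ell$-shortest strategies. Then $\ell(H)\le w\min_{S\in\cS}\ell(S)$.
\end{lemma}
\begin{proof}
Take $L$ and $y$ from Fact~\ref{fact:pack}, and let $\xi=\ell-\sum_By_B\one_B\ge0$. A shortest strategy $S$ meets every cut, so $L=\ell(S)\ge\sum_By_B+\xi(S)=L+\xi(S)$. Thus $\xi$ vanishes on $H$, and $\ell(H)=\sum_By_B|B\cap H|\le wL$.
\end{proof}

Now let $\varphi\in\Pri_\mu$ have equilibrium $z$, and let $H_\sigma$ be the union of the strategies used by $z^\sigma$. In each realization, every resource with $f_e>0$ belongs to $H_\sigma$ for some signal with $q_\sigma\ge\mu$. Apply Lemma~\ref{lem:support} to each realization, then Lemma~\ref{lem:width} to each $\ell^\sigma$, and finally \eqref{eq:cost}:
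\begin{align*}
C(\FI)=\Ex\,C(c^\theta)
&\le\Ex\sum_{e:\,f_e>0}c^\theta_e(f_e)
\le\Ex\sum_\sigma\frac{q_\sigma}{\mu}\sum_{e\in H_\sigma}c^\theta_e(f_e)\\
&=\frac1\mu\sum_\sigma\ell^\sigma(H_\sigma)
\le\frac w\mu\sum_\sigma\min_{S\in\cS}\ell^\sigma(S)=\frac w\mu\,C(\varphi).
\end{align*}
This proves $\PoS(\Pri_\mu:\FI)\le w/\mu$. The case $\mu=1$ is the bound for public signaling. The remaining inequality in \eqref{eq:main} holds because full information is a public scheme.

\subsection{Tightness of the Bound on $\PoS(\Pub:\FI)$}\label{sec:tight1}
The next observation lets us build all examples of this section on parallel links.

\begin{fact}\label{fact:links}
Let $B$ be a minimal cut of a symmetric structure $\cS$, and suppose that the resources outside $B$ have latency $0$ in every state. Then every scheme has the same cost as it has in the game on the parallel links $B$.
\end{fact}
\begin{proof}
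By minimality, each $e\in B$ has a strategy $S_e$ with $S_e\cap B=\{e\}$. Take an equilibrium on the parallel links and replace each link $e$ by $S_e$. The loads on $B$ do not change. Every strategy contains some $e\in B$ and so costs at least as much as $S_e$. The result is therefore an equilibrium of the same cost.
\end{proof}

\noindent{\bf The Accident Game.} The case $w=1$ is trivial, so consider $w\ge2$ parallel roads. Each road carries a load of $1/w$ without delay and is congested beyond that. An accident occurs on a uniformly random road $\theta$ and adds one unit of delay there:
\[
c^\theta_e(x)=w(w-1)\Big(x-\frac1w\Big)^++\one[e=\theta].
\]
This extends the two-link game in \cite[Example~4]{GHKK}.

If the accident is announced, the drivers spread evenly over the other $w-1$ roads. Every road then has latency $1$, so this is an equilibrium and $C(\FI)=1$. If nothing is announced, they spread evenly over all $w$ roads, and each road has expected latency $1/w$. Hence $\PoS(\Pub:\FI)\ge w$, and \eqref{eq:main} gives equality.

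\begin{remark}
Correlation between roads is not needed to approach the bound. Suppose that each road has an accident independently with probability $\epsilon$. Revealing nothing costs $\epsilon$. Full information costs $1$ whenever there is exactly one accident. The ratio is thus at least $w(1-\epsilon)^{w-1}$, which tends to $w$ as $\epsilon\to0$.
\end{remark}

\subsection{Tightness of the Bound on $\PoS(\Pri_\mu:\Pub)$}\label{sec:tight2}
Let $w\ge2$ and $\mu\le1/2$. We need a game in which public signaling is almost useless while $\Pri_\mu$ gains the whole factor $w/\mu$. We modify the accident game so that an accident on one road opens extra lanes on the next. Index the roads and the equally likely states by the integers modulo $w$. For a parameter $K>w^3/\mu$, let
\[
u^\theta_e=\frac\mu w+(1-\mu)\,\one[e=\theta+1],\qquad c^\theta_e(x)=K\,(x-u^\theta_e)^++\one[e=\theta].
\]
In each state the capacities $u^\theta_e$ sum to $1$.

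Consider the scheme that reveals the state to a fraction $1-\mu\ge\mu$ of the drivers and sends a blank signal to the rest. Let the informed drivers take road $\theta+1$, and let the others spread evenly. The loads are then exactly $u^\theta$. Informed drivers pay $0$, and uninformed drivers expect to pay $1/w$ on every road. This is an equilibrium of cost $\mu/w$.

We claim that under every public posterior $p$, the equilibrium cost $L$ is at least $1-4w/K$. Let $f$ be an equilibrium, and assume $L\le1$, since otherwise there is nothing to prove. Every road satisfies $K\sum_\theta p_\theta(f_e-u_e^\theta)^+\le1$: a used road has expected latency $L$, and for an unused road the left side is $0$. Let $\delta(x,y)=\sum_e(x_e-y_e)^+$ be the total variation distance between probability vectors. Summing over the roads gives
\begin{equation}\label{eq:tv}
\sum_\theta p_\theta\,\delta(f,u^\theta)\le\frac wK.
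\end{equation}
Let $\eta$ be a most likely state, so that $p_\eta\ge1/w$. By \eqref{eq:tv},
\[
\delta(f,u^\eta)\le\frac{w^2}K<\frac\mu w\le\frac14 .
\]
Since $u^\eta_\eta=\mu/w$, road $\eta$ is used, and therefore $L\ge p_\eta$. For $\theta\ne\eta$ we have $\delta(u^\eta,u^\theta)=1-\mu\ge1/2$, so $\delta(f,u^\theta)\ge1/4$. Now \eqref{eq:tv} gives $1-p_\eta\le4w/K$, which proves the claim.

Consequently $\PoS(\Pri_\mu:\Pub)\ge(1-4w/K)\,w/\mu$. Letting $K\to\infty$ and applying Fact~\ref{fact:links} to a largest minimal cut completes the proof of Theorem~\ref{thm:main}.

\subsection{Tightness for Restricted Latency Classes}
Let $\cL$ be a class of latency functions that contains the non-negative constants and is closed under replacing $c(x)$ by $c(\gamma x)$ for $\gamma>0$. For $c\in\cL$ with $c(1)>0$, put
\[
h_c(x)=1-x\Big(1-\frac{c(x)}{c(1)}\Big),\qquad\text{and let}\qquad\alpha(\cL)=\sup_{c,\ x\in[0,1]}\frac1{h_c(x)}.
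\]
The number $\alpha(\cL)\in[1,\infty]$ is the \emph{Pigou bound}, the worst-case \PoA{} of non-atomic congestion games with latencies in $\cL$ \cite{R03,CSS}. For the class $\cL_d$ of polynomials of degree at most $d$ with non-negative coefficients, it equals $(1-d(d+1)^{-(d+1)/d})^{-1}=(1+o(1))\,d/\ln d$. The width and the Pigou bound together determine the public power within a factor $2$.

\begin{thm}\label{thm:class}
Let $\cS$ be ideal with width $w$, and let $\cL$ be as above. Then
\[
\Big(\frac1w+\frac1{\alpha(\cL)}\Big)^{-1}\le P(\cS,\cL)\le\min\{w,\alpha(\cL)\}.
\]
Moreover, $P(\cS,\cL_d)=(1-o(1))\min\{w,\alpha(\cL_d)\}$ as $d\to\infty$, uniformly in $\cS$.
\end{thm}
\begin{proof}
The upper bound combines Theorem~\ref{thm:main} with the \PoA{} bound of \cite{BCKS,NX}. For the lower bounds we work on $w$ parallel links, by Fact~\ref{fact:links}. Fix $c\in\cL$ with $c(1)>0$ and integers $1\le j\le r\le w$. The state is a uniformly random set $J$ of $j$ links among the first $r$. Links in $J$ have latency $c(jx)$, and all other links have constant latency $c(1)$.

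Under full information, the uniform flow on $J$ is an equilibrium of cost $c(1)$. Under no information, the uniform flow on the first $r$ links gives each of them expected latency $c(1)h_c(j/r)\le c(1)$, so it is an equilibrium. Therefore
\begin{equation}\label{eq:pigou}
1/P(\cS,\cL)\le h_c(j/r),
\end{equation}
and this holds trivially for $j=0$ as well. Given $x\in[0,1]$, take $r=w$ and $j=\lfloor xw\rfloor$. Monotonicity of $c$ gives $h_c(j/w)\le h_c(x)+1/w$, which proves the first lower bound.

For $\cL_d$ with $d\ge2$, take $c(x)=x^d$, $r=\min\{w,\lfloor d/\ln d\rfloor\}$ and $j=r-1$. The right side of \eqref{eq:pigou} is
\[
\frac1r+\Big(1-\frac1r\Big)^{d+1}\le\frac1r+e^{-d/r}\le\frac1r+\frac1d\le\frac1r\Big(1+\frac1{\ln d}\Big).
\]
Since $r\ge(1-o(1))\min\{w,\alpha(\cL_d)\}$, the second claim follows.
\end{proof}

\section{\PoS{} in General Congestion Games}\label{sec:general}
We now allow arbitrary strategy sets and several populations. Define the \emph{Braess ratio} of a structure as the largest gain that can result from raising latencies:
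\[
\beta(M)=\sup\big\{C(c)/C(c') : c_e\le c'_e\text{ pointwise for all }e\big\}.
\]
It suffices to raise latencies by constants, that is, by tolls counted in the cost. Indeed, if $f$ is an equilibrium for $c'$ and $\tau=c'(f)-c(f)$, then $f$ is also an equilibrium for $c+\tau$, and $C(c+\tau)=C(c')$.

\begin{thm}\label{thm:general}
Let $M$ be a structure with $m$ resources and smallest population mass $\rho$. For every $k\ge2$,
\begin{equation}\label{eq:braess}
\beta(M)\le P_k(M)\le\min\{k,m\}\,\beta(M),
\end{equation}
and $P(M)\le m^{m/2+4}/\rho$. The largest public power of a symmetric structure with $m$ resources is $m^{(1/2+o(1))m}$.
\end{thm}

So the public power is always finite, but it can far exceed the width. The next theorem identifies the range of the width formula. For a cut $F$ of $\cS$, let $\cS|_F=\{S\cap F:S\in\cS\}$. This is the structure on $F$ obtained by making all other resources free.

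\begin{thm}\label{thm:ideal}
\begin{enumerate}
\item[(a)] A symmetric structure $\cS$ is ideal if and only if $P(\cS|_F)=w(\cS|_F)$ for every cut $F$.
\item[(b)] If the strategies of each population of $M$ are the bases of a matroid on $E$, then $P(M)\le m$, whatever the masses. Equality holds for one population and a connected matroid.
\end{enumerate}
\end{thm}

For example, the spanning trees of the complete graph on $n\ge3$ vertices have public power $\binom n2$, while their width is $\lfloor n^2/4\rfloor$.

\subsection{Proof of the General Bounds}
We first show that the Braess ratio is finite.

\begin{lemma}\label{lem:hadamard}
$\beta(M)\le m^{m/2+3}/\rho$.
\end{lemma}
\begin{proof}
Let $c\le c'$ have equilibria $g$ and $f$, respectively. Put $a=c(g)$ and $\Lambda=C(c')/\rho$. If $f_e>0$, then all members of some population pay at least $c'_e(f_e)$, so $c'_e(f_e)\le\Lambda$. Hence $a_e\le\Lambda$ whenever $f_e>0$ and $f_e\ge g_e$. In particular, this holds on $U=\{e:f_e>g_e\}$.

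Now fix a resource $e$ with $f_e<g_e$. Let $Z$ be the matrix whose columns are the vectors $\one_{S'}-\one_S$, where $S$ and $S'$ are strategies of one population and that population uses $S$ in $g$. We have $a^\top Z\ge0$ because $g$ is an equilibrium, and $f-g=Zt$ for some $t\ge0$. Scaling $t$ shows that the polyhedron
\[
\big\{t\ge0 : (Zt)_e\le-1,\ \ (Zt)_{e'}\le0\text{ for all }e'\notin U\cup\{e\}\big\}
\]
is non-empty. Let $t^*$ be a vertex. Its non-zero coordinates solve a non-singular system of order at most $m$ whose coefficients and right side lie in $\{0,\pm1\}$. By Cramer's rule and Hadamard's inequality, each is at most $m^{m/2}$. So the entries of $Zt^*$ are at most $m^{m/2+1}$, and
\[
0\le a^\top Zt^*\le-a_e+m^{m/2+1}a(U)\le-a_e+m^{m/2+2}\Lambda .
\]
We conclude that $a_e\le m^{m/2+2}\Lambda$ for every $e$ with $f_e>0$. Since $g$ is an equilibrium and loads are at most $1$, we get $C(c)=a\cdot g\le a\cdot f\le m^{m/2+3}\Lambda$.
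\end{proof}

For the left inequality in \eqref{eq:braess}, we let a state play the role of tolls, an idea that also underlies the hardness reduction in \cite{BCKS}. Given latencies $c$ and constants $\tau\ge0$, take two equally likely states, with latencies $c$ in the first and the constant latencies $\tau$ in the second. Full information costs at least $C(c)/2$, and revealing nothing costs $C(c+\tau)/2$. Thus $P_2(M)\ge\beta(M)$.

For the right inequality, fix a game with at most $k$ states and a posterior $p$. Let $f$ be an equilibrium for $\bar c=\sum_\theta p_\theta c^\theta$, and consider the linear program
\[
\text{maximize}\ \ \sum_\theta x_\theta\,C(c^\theta)\qquad\text{subject to}\qquad\sum_\theta x_\theta\,c^\theta(f)=\bar c(f),\quad x\ge0 .
\]
For any feasible $x$, the flow $f$ is an equilibrium for $\sum_\theta x_\theta c^\theta$, with cost $C(\bar c)$. These latencies dominate each $x_\theta c^\theta$, so
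\[
x_\theta\,C(c^\theta)=C(x_\theta c^\theta)\le\beta(M)\,C(\bar c)\qquad\text{for every }\theta.
\]
The program is therefore bounded. It has $m$ equality constraints, so some optimal solution has at most $\min\{k,m\}$ non-zero coordinates. Since $p$ is feasible,
\[
\sum_\theta p_\theta\,C(c^\theta)\le\min\{k,m\}\,\beta(M)\,C(\bar c).
\]
Averaging over the posteriors of a public scheme proves \eqref{eq:braess}. With Lemma~\ref{lem:hadamard}, it gives $P(M)\le m^{m/2+4}/\rho$.

\subsection{Tightness of the Exponent}
We use the following theorem of Alon and V\~u \cite{AV}: there are invertible $n\times n$ matrices $A$ with entries in $\{0,1\}$ such that $A^{-1}$ has an entry of absolute value $\chi=n^{(1/2+o(1))n}$. Take $n=m-3$, and let $b$ be the standard basis vector for which $y=A^{-1}b$ contains that entry.

The vector $v=(y,\,-1,\,1-\sum_iy_i)\in\R^{n+2}$ is orthogonal to $\one$ and to the $n$ rows $R_i$ of the matrix $[A\mid b\mid 0]$. These $n+1$ vectors are linearly independent, so $v^\perp$ is spanned by the $\pm1$ vectors $\one$ and $\one-2R_i$. Let $F$ be the support of $v$, and put $a_e=|v_e|$ for $e\in F$. Projecting onto $F$ and changing the signs of coordinates, we see that $a^\perp\subseteq\R^F$ is also spanned by $\pm1$ vectors. Moreover, $a(F)\ge\chi$, and $a_{e_0}=1$ for some $e_0\in F$.

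Let $\cT=\{T\subseteq F:a(T)=a(F)/2\}$. The $\pm1$ vectors in $a^\perp$ are exactly the vectors $2\one_T-\one$ with $T\in\cT$, and $\cT$ is closed under complements. So the convex hull of $\{\one_T:T\in\cT\}$ is symmetric about $\frac12\one$ and has full dimension in the hyperplane $\frac12\one+a^\perp$. It therefore contains a neighborhood of $\frac12\one$ in that hyperplane. In particular, it contains a point $g$ with $g_e>1/2$ for all $e\ne e_0$.

Choose $T_0\in\cT$ containing $e_0$, and choose $e_1\in F\setminus T_0$. Introduce one more resource $e_*$. The strategies are $T_0$, $F\setminus T_0$, and the sets $T\cup\{e_*\}$ for all other $T\in\cT$. Define
\[
c_{e_0}\equiv1,\qquad c_{e_*}\equiv0,\qquad c_e(x)=a_e\,\frac{(x-1/2)^+}{g_e-1/2}\quad\text{for }e\in F\setminus\{e_0\}.
\]
Under a flow with loads $g$ on $F$, every strategy has length $a(F)/2$. Hence $C(c)\ge\chi/2$. Now add a toll of $1$ on $e_1$ and on $e_*$, and split the players evenly between $T_0$ and $F\setminus T_0$. These two strategies have length $1$ and all others have length at least $1$, so the equilibrium cost falls to $1$. The structure has at most $m$ resources, and by \eqref{eq:braess} its public power is at least $\chi/2$. After padding with unused resources, this completes the proof of Theorem~\ref{thm:general}.

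\subsection{Ideal Families and Matroids}
Both parts of Theorem~\ref{thm:ideal} use a version of the accident game in which a vertex of $Q(\cS)$ takes the place of a cut.

\begin{lemma}\label{lem:vertex}
Let $\cS$ be a symmetric structure with $m$ resources. If $Q(\cS)$ has a vertex $a$ with all coordinates positive, then $P(\cS)\ge m$.
\end{lemma}
\begin{proof}
Since $a$ is a positive vertex, there are $m$ strategies with $a(S)=1$ whose indicator vectors are linearly independent. Their convex hull is a simplex of full dimension in the hyperplane $a\cdot x=1$. Let $f$ be its barycenter. For each $\theta\in E$, the simplex contains a point $g^\theta$ with $g^\theta_e>f_e$ for all $e\ne\theta$. Let the state $\theta$ be uniform on $E$, and put
\[
c^\theta_\theta\equiv a_\theta,\qquad c^\theta_e(x)=a_e\,\frac{(x-f_e)^+}{g^\theta_e-f_e}\quad\text{for }e\ne\theta.
\]
Every point of the simplex is the load vector of a flow that uses only $a$-shortest strategies. Since $c^\theta(g^\theta)=a$, the flow $g^\theta$ is an equilibrium of cost $1$ in state $\theta$. When nothing is revealed, the expected latencies at $f$ are $a/m$, so $f$ is an equilibrium of cost $1/m$.
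\end{proof}

To prove part (a), note that $Q(\cS|_F)$ is the face of $Q(\cS)$ on which the coordinates outside $F$ vanish. If $\cS$ is ideal, then so is every $\cS|_F$, and Theorem~\ref{thm:main} applies.

Conversely, suppose that $Q(\cS)$ has a non-integral vertex $a$. Its support $F$ is a cut, and its restriction to $F$ is a positive vertex of $Q(\cS|_F)$. Lemma~\ref{lem:vertex} gives $P(\cS|_F)\ge|F|$. If $F$ were a minimal cut of $\cS|_F$, every singleton in $F$ would be a strategy of $\cS|_F$. Then $Q(\cS|_F)=\{x:x\ge\one\}$, whose only vertex is integral, a contradiction. Hence $w(\cS|_F)<|F|\le P(\cS|_F)$.

For part (b), Fujishige et al.~\cite[Theorem~3.1]{FGHPZ} prove that when each population's strategies are the bases of a matroid, lowering the latency functions never raises the equilibrium latency of any resource. Thus $\beta(M)=1$, and \eqref{eq:braess} gives $P(M)\le m$. The base polytope of a connected matroid has dimension $m-1$ \cite{FS}. It lies in the hyperplane $x(E)=r$, where $r\ge1$ is the rank, so the indicator vectors of the bases span $\R^E$. Hence $\one/r$ is a vertex of $Q(\cS)$, and Lemma~\ref{lem:vertex} gives equality. This proves Theorem~\ref{thm:ideal}.

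\section{Discussions and Future Work}
Taken over all games, public and private signaling have the same worst-case power, the price of anarchy. On a fixed single-commodity network of width at least $2$ they behave differently. Public signaling gains at most the width, and private signaling can gain an unbounded factor only by addressing ever smaller groups of players.

Several questions remain. Theorem~\ref{thm:class} does not give the exact value of $P(\cS,\cL_d)$ for a given degree, and we have not shown that this value depends on the network only through its width. We also do not know $P_k(\cS)$ for a given network when $1<k<w$, since Appendix~\ref{app:states} treats only the worst network of each size. Finally, Lemma~\ref{lem:support} compares flows of a known total mass. It would be interesting to find a counterpart of Theorem~\ref{thm:main} when the demand itself is uncertain.

\appendix
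\section{\PoS{} with a Bounded Number of States}\label{app:states}
The accident game uses as many states as the network has width. With fewer states, the gain from hiding accidents and the gain from Braess's paradox can multiply, so that the upper bound in \eqref{eq:braess} is attained.

\begin{thm}\label{thm:states}
For all $k,n\ge2$, the maximum of $P_k(\cS)$ over single-commodity networks with $n$ vertices, with parallel edges allowed, is $k\lfloor n/2\rfloor$.
\end{thm}
\begin{proof}
Cole, Dodis and Roughgarden \cite{CDR} show that $C(c)\le\lfloor n/2\rfloor\,C(c+\tau)$ in every single-commodity network with $n$ vertices, for all latency functions $c$ and constants $\tau\ge0$. So $\beta(\cS)\le\lfloor n/2\rfloor$, and \eqref{eq:braess} gives the upper bound.

Let $r=\lfloor n/2\rfloor$. If $r=1$, the accident game on $k$ links attains the bound. For $r\ge2$, we add parallel edges to the Braess graph of \cite{R06}. The vertices are $s=u_0,u_1,\dots,u_{r-1}$ and $v_1,\dots,v_{r-1},v_r=t$. In both cases we add an isolated vertex if $n$ is odd. The edges are:
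\begin{itemize}
\item the \emph{outer} edges $(s,u_i)$ and $(v_i,t)$, for $1\le i<r$;
\item $k$ copies of the \emph{cross} edge $(u_{i-1},v_i)$, for $1\le i\le r$;
\item $k$ copies of the \emph{shortcut} $(u_i,v_i)$, for $1\le i<r$.
\end{itemize}
Each $s$--$t$ path contains exactly one cross edge or shortcut, and is determined by it. The state $\theta$ is uniform on $\{1,\dots,k\}$.

Let $f$ send $1/(kr)$ through every copy of every cross edge. It puts load $1/r$ on each outer edge. Choose $x$ with $\frac1{kr}<x<\frac1{(k-1)r}$, and define $y>0$ by $r(k-1)x+(r-1)y=1$. Let $g^\theta$ send $x$ through every copy of every cross edge except the $\theta$-th, and $y$ through the $\theta$-th copy of every shortcut. It puts load $(k-1)x+y=(1+y)/r$ on each outer edge.

In state $\theta$, choose latencies as follows.
\begin{itemize}
\item The outer edges have latency $0$ at load $1/r$. At load $(1+y)/r$, the edge $(s,u_i)$ has latency $i$ and the edge $(v_i,t)$ has latency $r-i$.
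\item The $\theta$-th copy of each cross edge has constant latency $1$. The other copies have latency $0$ at load $1/(kr)$ and latency $1$ at load $x$.
\item The $\theta$-th copy of each shortcut has constant latency $0$. The other copies have constant latency $1$.
\end{itemize}
Under $g^\theta$ in state $\theta$, the paths through unused shortcuts have length $r+1$, and all other paths have length $r$. Thus $C(\FI)=r$. Under $f$ with no information, each path through a cross edge has expected length $1/k$, and each path through a shortcut has expected length $(k-1)/k\ge1/k$. So $f$ is an equilibrium of cost $1/k$, and $\PoS(\Pub:\FI)\ge kr$.
\end{proof}

\end{document}
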